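\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bR}{\mathbf R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bH}{\mathbf H}
\newcommand{\bK}{\mathbf K}
\newcommand{\bT}{\mathbf T}
\newcommand{\bI}{\mathbf I}
\newcommand{\bD}{\mathbf D}
\newcommand{\bL}{\mathbf L}
\newcommand{\bE}{\mathbf E}
\newcommand{\sS}{\mathsf S}
\newcommand{\sA}{\mathsf A}
\newcommand{\sH}{\mathsf H}

\title{The Fisher--Rao Geometry of Toeplitz Covariance Models:\\
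Nonpositive Curvature for Every Window Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A scalar zero-mean proper complex Gaussian stationary process, observed at $N$ consecutive instants, is described by a Hermitian Toeplitz covariance matrix. We prove that, for every $N$, the positive-definite matrices of this form constitute a Cartan--Hadamard manifold under the exact Fisher information metric. The sectional curvature lies in $[-1,0]$, and it vanishes precisely on planes spanned by two directions that commute after whitening. The proof expresses the curvature through two Green functions of the unit disc. It follows that Fisher--Rao geodesics and barycenters within the stationary model are unique, and that barycenters are $1$-Lipschitz in the data.

Nonpositive curvature also holds for real Gaussian observations and for complex elliptical observations with a fixed regular radial law. For strictly positive $C^3$ spectra, the finite-window barycenter lies within unnormalized Fisher--Rao distance $O(N^{-1/2})$ of the covariance matrix of the geometric-mean spectrum. Explicit examples show that positive curvature occurs for a window with gaps and for a four-channel process.
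\end{abstract}

\section{Introduction}

The second-order structure of a wide-sense stationary (WSS) process, seen through a window of $N$ consecutive samples, is a Toeplitz covariance matrix. Detection and classification methods compare, interpolate and average such matrices \cite{aby}. For Gaussian observations, the statistically distinguished metric for these tasks is the Fisher information. Yang, Li and Yu \cite{yly} show that its growth rate in $N$ is the flat $L^2$ metric on log-spectra, a geometry also studied in \cite{amari,georgiou}. They recover the log-spectral distance as a normalized limit of distances in the affine-invariant Riemannian metric (AIRM). An AIRM geodesic between two Toeplitz matrices, however, generally passes through nonstationary covariances. The Fisher--Rao distance of the stationary model is obtained by minimizing length over stationary covariances only. What is this geometry for a fixed window, and does it determine a unique path between two models and a unique average of several?

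Earlier work obtains Toeplitz averages by changing the problem. Barbaresco's metric in reflection coefficients makes the Toeplitz cone a product of a line and Poincar\'e discs. It is a Cartan--Hadamard metric, meaning that the space is complete, simply connected and nonpositively curved. This property underlies its use in radar detection and statistical learning \cite{aby,said}. As recorded in \cite[Section~6.2]{aby}, it is not the Fisher metric. Bini, Iannazzo, Jeuris and Vandebril \cite{bijv} instead minimize ambient AIRM distances subject to a Toeplitz constraint.

For the Fisher metric itself, general principles do not decide the sign of the curvature. The full covariance cone is nonpositively curved \cite{skovgaard,bhatia}, but its submanifolds need not be. The Gaussian family with unknown mean is a hypersurface of a covariance cone and has curvature of both signs \cite{skovgaard,cp}. Autoregressive models of order at least three have planes of positive curvature under the Fisher information rate \cite{tk}. To our knowledge, the sign for the finite-window Toeplitz model has not previously been determined.

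The first part of this paper proves that the curvature is nonpositive at every point and for every $N$. A classical congruence turns the tangent space into a space of Loewner matrices, and the curvature becomes an expression in a quadratic form attached to $N$ point masses on a circle. After smoothing the masses, we represent this form exactly by the Green functions of the Laplacian and of a Schr\"odinger operator on the disc. The sign then reduces to an inequality for four vectors in a Hilbert space. Reading a curvature sign from a positive Green function is familiar from Wolpert's treatment of the Weil--Petersson metric \cite{wolpert}, and the operator that arises here is a conformal version of his.

The second part relates this geometry to the two limits of scope that matter in applications: long windows and non-Gaussian observations. Nonpositive curvature turns a small acceleration bound into a global distance bound. In this way the log-spectral geometry of \cite{yly} is shown to approximate the finite-window geodesics and barycenters themselves.

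Our contributions are the following.
\begin{itemize}
\item We prove that the positive-definite Hermitian Toeplitz matrices of any size form a Cartan--Hadamard manifold under the Fisher metric, and we determine all planes of zero curvature (Theorem~\ref{thm:main}).
\item We deduce uniqueness of geodesics, and uniqueness and stability of barycenters. We show that every flat of dimension at least three consists of line spectra with fixed frequencies. Nonpositive curvature extends to real Gaussian and regular complex elliptical observations.
\item For strictly positive $C^3$ spectra, we show that finite-window geodesics and barycenters agree with their log-spectral counterparts up to $O(N^{-1/2})$ in total variation (Theorem~\ref{thm:limit}).
\end{itemize}

Section~2 reduces the curvature to a quadratic form, and Section~3 proves the main theorem. Section~4 treats long windows and Section~5 elliptical observations. Section~6 gives examples that delimit the result, and Section~7 concludes.

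\section{Covariance Geometry of a Finite Window}

Let $N\geq2$, and write $j$ for the imaginary unit. Let $\mathcal P_N$ be the manifold of $N\times N$ Hermitian positive-definite matrices and $\mathcal T_N\subset\mathcal P_N$ the subset of Toeplitz matrices. It is an open convex cone in a real vector space of dimension $2N-1$. The Fisher metric of the zero-mean proper complex Gaussian law with covariance $\bR\in\mathcal T_N$ is
\begin{equation}
g_{\bR}(\bH,\bK)=\tr\big(\bR^{-1}\bH\bR^{-1}\bK\big),
\end{equation}
where $\bH$ and $\bK$ are Hermitian Toeplitz. This is the restriction of the AIRM. We denote the Riemannian distance of $(\mathcal T_N,g)$ by $d_N$, so that $d_N\geq d_{\mathrm{AIRM}}$.

The manifold $\mathcal T_N$ is complete because it is closed in the complete manifold $\mathcal P_N$. It is simply connected because it is convex. Only its curvature remains to be understood.

\subsection{Curvature of a Linear Covariance Model}

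Let $\kappa(\bH,\bK)=g(\operatorname{Riem}(\bH,\bK)\bK,\bH)$, which is the sectional curvature when $\bH,\bK$ are orthonormal. Congruences are isometries of $\mathcal P_N$, so we may \emph{whiten}, that is, apply a congruence sending $\bR$ to $\bI$. The tangent space becomes a real space $\mathcal W$ of Hermitian matrices, and $\bH,\bK$ become $\bX,\bY\in\mathcal W$.

Equip all complex matrices with the inner product $\operatorname{Re}\tr(\mathbf A^{\mathrm H}\mathbf B)$, and let $\perp$ denote the component orthogonal to $\mathcal W$. At $\bI$, the ambient covariant derivative of constant fields is $-\bX\circ\bY=-\frac12(\bX\bY+\bY\bX)$, and the ambient curvature is $-\frac14\|[\bX,\bY]\|_{\mathrm F}^2$ \cite{skovgaard,bhatia}. The Gauss equation gives
\begin{equation}
\kappa=-\tfrac14\|[\bX,\bY]\|_{\mathrm F}^2
+\big\langle(\bX^2)^\perp,(\bY^2)^\perp\big\rangle
-\|(\bX\circ\bY)^\perp\|_{\mathrm F}^2 .
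\label{eq:gauss}
\end{equation}
This formula holds for any linear space of covariance matrices. The commutator is orthogonal to every Hermitian matrix, so
\begin{equation}
-\kappa=\|(\bX\bY)^\perp\|_{\mathrm F}^2-\big\langle(\bX^2)^\perp,(\bY^2)^\perp\big\rangle .
\label{eq:gauss2}
\end{equation}
Let $\parallel$ denote the component in $\mathcal W$. Since $\|\bX\bY\|_{\mathrm F}^2=\langle\bX^2,\bY^2\rangle$, we also have
\begin{equation}
-\kappa=\big\langle(\bX^2)^\parallel,(\bY^2)^\parallel\big\rangle-\|(\bX\bY)^\parallel\|_{\mathrm F}^2
\leq\|\bX\|_{\mathrm F}^2\|\bY\|_{\mathrm F}^2 .
\label{eq:lower}
\end{equation}
Thus every sectional curvature is at least $-1$.

\subsection{Loewner Representation of the Tangent Space}

We choose the whitening by means of the classical correspondence between Toeplitz, Hankel and Loewner matrices; see \cite{fiedler} for the last two classes.

\begin{lemma}[Normal form]
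\label{lem:normal}
For every $\bR\in\mathcal T_N$ there are distinct reals $x_1,\dots,x_N$, nonzero reals $e_1,\dots,e_N$, and a whitening for which
\[
\mathcal W=\big\{\bX\in\mathbb R^{N\times N}:\ \text{for some }b\in\mathbb R^N,\ X_{kl}=\nu_{kl}(b_k-b_l)\text{ for all }k\neq l\big\},
\]
where $\nu_{kl}=e_ke_l/(x_k-x_l)$.
\end{lemma}

\begin{proof}
Let $\mathbf v(\omega)=(1,e^{-j\omega},\dots,e^{-j(N-1)\omega})^{\mathsf T}$. The Hermitian Toeplitz matrices are the real span of the matrices $\mathbf v(\omega)\mathbf v(\omega)^{\mathrm H}$, $|\omega|<\pi$. With $x=\tan(\omega/2)$, the entries of $(1+jx)^{N-1}\mathbf v(\omega)$ are $(1-jx)^n(1+jx)^{N-1-n}$, and these form a basis of the polynomials of degree less than $N$. A fixed congruence therefore maps the Hermitian Toeplitz matrices onto the real Hankel matrices. The latter are the bilinear forms $(p,p')\mapsto\Lambda(pp')$ on real polynomials of degree less than $N$, with $\Lambda$ a linear functional.

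By Gauss quadrature \cite{akhiezer}, the functional of $\bR$ equals $\sum_kp_k\delta_{x_k}$ in degrees at most $2N-2$, with $N$ distinct real nodes and $p_k>0$. Put $q(x)=\prod_k(x-x_k)$ and $e_k=1/(\sqrt{p_k}\,q'(x_k))$. The polynomials $\varphi_k=e_kq/(x-x_k)$ are orthonormal for $\bR$, and for $k\neq l$,
\[
\varphi_k\varphi_l=\nu_{kl}\left(\frac{q^2}{x-x_k}-\frac{q^2}{x-x_l}\right).
\]
Extend any $\Lambda$ linearly to degree $2N-1$. Its matrix in this basis has the stated form, with $b_k=\Lambda(q^2/(x-x_k))$. Both spaces have dimension $2N-1$, so they coincide.
\end{proof}

Write $\bD_a=\diag(a)$. Let $\bL_b\in\mathcal W$ have off-diagonal entries $\nu_{kl}(b_k-b_l)$, with its diagonal fixed by $\bL_be=0$. Then $[\bD_x,\bL_b]=\bD_bee^{\mathsf T}-ee^{\mathsf T}\bD_b$. Hence, for $b,b'\in\mathbb R^N$,
\[
[\bD_x,\bL_b\bL_{b'}]=ye^{\mathsf T}-ey'^{\mathsf T},
\qquad y=\bL_b\bD_{b'}e,\quad y'=\bL_{b'}\bD_be .
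\]
The left side has zero diagonal, which forces $y=y'$. The off-diagonal entries of $\bL_b\bL_{b'}$ are therefore $\nu_{kl}(y_k/e_k-y_l/e_l)$, and
\begin{equation}
\bL_b\bL_{b'}\in\mathcal W .
\label{eq:algebra}
\end{equation}

\subsection{Reduction to a Quadratic Form}

Any two tangent vectors can be written as $\bX=\bD_a+\bL_b$ and $\bY=\bD_{a'}+\bL_{b'}$. Define the tensors
\begin{equation}
\Phi=a\otimes b'-b\otimes a',\qquad
\Phi_X=a\otimes b-b\otimes a,\qquad
\Phi_Y=a'\otimes b'-b'\otimes a',
\label{eq:tensors}
\end{equation}
and let $\sigma=\frac12(\Phi+\Phi^{\mathsf T})$. By \eqref{eq:algebra}, $\bX\bY$ equals $\bD_a\bL_{b'}+\bL_b\bD_{a'}$ modulo $\mathcal W$. The off-diagonal entries of this matrix are
\[
\nu_{kl}\big[a_k(b'_k-b'_l)+(b_k-b_l)a'_l\big]
=\nu_{kl}(\Phi_{kk}-\Phi_{kl})+\nu_{kl}(b_ka'_k-b_la'_l),
\]
and the last term defines an element of $\mathcal W$. Antisymmetrizing gives
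\begin{equation}
[\bX,\bY]_{kl}=\nu_{kl}(\sigma_{kk}+\sigma_{ll}-2\sigma_{kl}),\qquad k\neq l.
\label{eq:commutator}
\end{equation}

For $\Psi\in\mathbb R^N\otimes\mathbb R^N$, the squared distance from the matrix $[\nu_{kl}(\Psi_{kk}-\Psi_{kl})]_{k\neq l}$ to $\mathcal W$ is
\begin{equation}
\Omega(\Psi)=\min_{\alpha\in\mathbb R^N}\sum_{k\neq l}\nu_{kl}^2\big(\Psi_{kl}-\Psi_{kk}-\alpha_l+\alpha_k\big)^2 .
\label{eq:omega}
\end{equation}
We use the same letter for a quadratic form and its polarization. For any such form, set
\[
F[\Omega]=\Omega(\Phi,\Phi)-\Omega(\Phi_X,\Phi_Y).
\]
The calculation above applies equally to $\bX^2$ and $\bY^2$, so \eqref{eq:gauss2} becomes
\begin{equation}
\boxed{-\kappa=F[\Omega].}
\label{eq:reduction}
\end{equation}
Finally, put $\zeta_k=(1+jx_k)/(1-jx_k)$ and $m_k=\sqrt{8\pi}\,e_k^2/(1+x_k^2)$. Then
\begin{equation}
\nu_{kl}^2=\frac{m_km_l}{2\pi|\zeta_k-\zeta_l|^2}.
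\label{eq:weights}
\end{equation}
The form $\Omega$ is thus attached to positive masses $m_k$ at distinct points $\zeta_k$ of the unit circle $\mathbb T$.

\section{Nonpositive Curvature of the Stationary Model}

The minimization in \eqref{eq:omega} requires the inverse of a graph Laplacian, which hides the sign of $F[\Omega]$. In this section we replace the masses by a smooth density and carry out the minimization inside the unit disc $\mathbb D$. We prove positivity for smooth densities and then return to point masses.

\subsection{Green Function Representation}

Let $\rho$ be smooth and strictly positive on $\mathbb T$. For smooth real kernels on $\mathbb T^2$ vanishing on the diagonal, define
\[
\langle M,M'\rangle_\rho=\frac1{2\pi}\iint_{\mathbb T^2}M(\zeta,\eta)M'(\zeta,\eta)\frac{\rho(\zeta)\rho(\eta)}{|\zeta-\eta|^2}\,|d\zeta|\,|d\eta| .
\]
Write $\delta f(\zeta,\eta)=f(\eta)-f(\zeta)$. For a finite sum $\Psi=\sum f\otimes h$ of products of smooth real functions, let
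\[
M_\Psi(\zeta,\eta)=\Psi(\zeta,\eta)-\Psi(\zeta,\zeta),\qquad
\Omega_\rho(\Psi)=\inf_{\alpha\in C^\infty(\mathbb T)}\|M_\Psi-\delta\alpha\|_\rho^2 .
\]

Extend $\rho$ harmonically to $\overline{\mathbb D}$. The \emph{extension} of a smooth function $f$ on $\mathbb T$, again denoted by $f$, is defined by requiring $\rho f$ to be harmonic. For every smooth function $k$ on the disc,
\begin{equation}
\dv(\rho^2\nabla k)=\rho\,\Delta(\rho k),\qquad
\dv\big(\rho^{-2}\nabla(\rho k)\big)=\rho^{-1}(\Delta-V)k,\qquad
V=\frac{2|\nabla\rho|^2}{\rho^2}.
\label{eq:conjugation}
\end{equation}
In particular, extensions are characterized by $\dv(\rho^2\nabla f)=0$.

Let $G$ and $G_V$ be the Dirichlet Green functions of $-\Delta$ and $-\Delta+V$ on $\mathbb D$. Up to a conformal factor, $-\Delta+V$ is the operator $-\Delta_{\mathrm{hyp}}+2$ of \cite{wolpert}, for the hyperbolic metric pulled back by a holomorphic function with imaginary part $\rho$. For $z=x+jy\in\mathbb D$, put
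\[
\sS_z(f,h)=(f_xh_x+f_yh_y)(z),\qquad
\sA_z(f,h)=(f_xh_y-f_yh_x)(z).
\]
Integrals over the disc are taken with respect to area.

\begin{proposition}[Green function representation]
\label{prop:green}
For smooth real functions $f,h,f',h'$ on $\mathbb T$,
\begin{equation}
\boxed{
\begin{aligned}
\Omega_\rho(f\otimes h,f'\otimes h')=\iint_{\mathbb D^2}\rho(z)\rho(w)\Big\{
&G(z,w)\big[2\sS_z(f,f')\sS_w(h,h')+\sS_z(f,h)\sS_w(f',h')\big]\\
&+G_V(z,w)\,\sA_z(f,h)\sA_w(f',h')\Big\}.
\end{aligned}}
\label{eq:green}
\end{equation}
\end{proposition}

\begin{proof}
For vector fields on the disc, write $(U,U')_\rho=\int_{\mathbb D}\rho^2\,U\cdot U'$, with norm $|U|_\rho$.

\textit{Step 1: A weighted Douglas formula.}
Douglas' formula \cite{douglas} states that $\int_{\mathbb D}\nabla u\cdot\nabla v=\langle\delta u,\delta v\rangle_1$ for harmonic $u,v$ that are smooth on $\overline{\mathbb D}$. By Green's identity, it suffices that $u$ be harmonic. Let $f$ be an extension and $k$ any smooth function on $\overline{\mathbb D}$. We have the pointwise identities
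\begin{align*}
\rho^2\nabla f\cdot\nabla k&=\nabla(\rho f)\cdot\nabla(\rho k)-\nabla\rho\cdot\nabla(\rho fk),\\
\rho(\zeta)\rho(\eta)\,\delta f\,\delta k&=\delta(\rho f)\,\delta(\rho k)-\delta\rho\,\delta(\rho fk).
\end{align*}
Since $\rho f$ and $\rho$ are harmonic, they give
\begin{equation}
\langle\delta f,\delta k\rangle_\rho=(\nabla f,\nabla k)_\rho .
\label{eq:douglas}
\end{equation}
Next, for extensions $f,h,h'$,
\begin{align*}
\big(f(\zeta)+f(\eta)\big)\delta h\,\delta h'&=\delta h\,\delta(fh')+\delta h'\,\delta(fh)-\delta f\,\delta(hh'),\\
2f\,\nabla h\cdot\nabla h'&=\nabla h\cdot\nabla(fh')+\nabla h'\cdot\nabla(fh)-\nabla f\cdot\nabla(hh').
\end{align*}
Apply \eqref{eq:douglas} to each term and use the symmetry between $\zeta$ and $\eta$. This yields
\begin{equation}
\langle f(\zeta)\,\delta h,\delta h'\rangle_\rho=(f\nabla h,\nabla h')_\rho .
\label{eq:trilinear}
\end{equation}

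\textit{Step 2: Transfer of the minimization to the disc.}
Let $k$ be the extension of the boundary values of $ff'$. Since $M_{f\otimes h}=f(\zeta)\,\delta h$, formula \eqref{eq:trilinear} gives $\langle M_{f\otimes h},M_{f'\otimes h'}\rangle_\rho=(k\nabla h,\nabla h')_\rho$. The function $\rho(k-ff')$ vanishes on $\mathbb T$, and by \eqref{eq:conjugation},
\[
-\Delta\big(\rho(k-ff')\big)=2\rho\,\nabla f\cdot\nabla f' .
\]
Therefore
\begin{equation}
\langle M_{f\otimes h},M_{f'\otimes h'}\rangle_\rho-(f\nabla h,f'\nabla h')_\rho
=2\iint\rho(z)\rho(w)G(z,w)\,\sS_z(f,f')\sS_w(h,h').
\label{eq:variance}
\end{equation}
For $\Psi=\sum f\otimes h$, let $U=\sum f\nabla h$. By \eqref{eq:douglas} and \eqref{eq:trilinear}, every extension $\alpha$ satisfies
\begin{equation}
\|M_\Psi-\delta\alpha\|_\rho^2=\big(\|M_\Psi\|_\rho^2-|U|_\rho^2\big)+|U-\nabla\alpha|_\rho^2 .
\label{eq:transfer}
\end{equation}

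\textit{Step 3: Orthogonal decomposition of $U$.}
Put $t(z)=\sum\sS_z(f,h)$ and $s(z)=\sum\sA_z(f,h)$. Then $\dv(\rho^2U)=\rho^2t$ and $\operatorname{curl}U=s$. Regarding the Green functions as integral operators, define
\[
\beta=-\rho^{-1}G[\rho t],\qquad \psi=-\rho\,G_V[\rho s].
\]
Both functions are smooth on $\overline{\mathbb D}$ and vanish on $\mathbb T$. By \eqref{eq:conjugation}, $\dv(\rho^2\nabla\beta)=\rho^2t$ and $\dv(\rho^{-2}\nabla\psi)=s$.

Let $W=\rho^{-2}(-\psi_y,\psi_x)$. The field $U-\nabla\beta-W$ is curl-free, so it equals $\nabla\alpha_0$ for some $\alpha_0$. Moreover $\dv(\rho^2\nabla\alpha_0)=0$, so $\alpha_0$ is an extension. Integration by parts shows that $W$ is orthogonal to every gradient, and that $\nabla\beta$ is orthogonal to the gradient of every extension. Consequently,
\begin{align*}
\min_\alpha|U-\nabla\alpha|_\rho^2
&=|\nabla\beta|_\rho^2+|W|_\rho^2
=-\int\rho^2\beta t-\int\psi s\\
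&=\iint\rho(z)\rho(w)\big[G(z,w)t(z)t(w)+G_V(z,w)s(z)s(w)\big].
\end{align*}
Substituting this and \eqref{eq:variance} into \eqref{eq:transfer}, and polarizing, proves \eqref{eq:green}.
\end{proof}

\subsection{Positivity for Smooth Densities}

We first consider the form obtained from \eqref{eq:green} when both Green functions are replaced by one product kernel. The tensors $\Phi,\Phi_X,\Phi_Y,\sigma$ are defined by \eqref{eq:tensors} for any four vectors $a,b,a',b'$ of a real vector space.

\begin{lemma}[Four-vector inequality]
\label{lem:four}
Let $\sH$ be a positive semidefinite Hermitian form on the complexification of a real vector space, and write $\sH=\sS+j\sA$ on real vectors. Define
\[
\Omega_{\sH}(f\otimes h,f'\otimes h')=2\sS(f,f')\sS(h,h')+\sS(f,h)\sS(f',h')+\sA(f,h)\sA(f',h').
\]
Then $F[\Omega_{\sH}]\geq2\|\sigma\|_{\sH}^2$, where $\|\cdot\|_{\sH}$ is the seminorm of $\sH\otimes\sH$.
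\end{lemma}

\begin{proof}
Label $a,b,a',b'$ by $1,2,3,4$, and take inner products of tensors in $\sH\otimes\sH$. Direct expansion gives
\begin{align*}
F[\Omega_{\sH}]={}&2(\sS_{11}\sS_{44}+\sS_{22}\sS_{33}-2\sS_{12}\sS_{34})+(\sS_{14}-\sS_{23})^2+(\sA_{14}-\sA_{23})^2\\
&-4(\sS_{13}\sS_{24}-\sS_{14}\sS_{23})-4\sA_{12}\sA_{34},\\
\|\Phi\|_{\sH}^2={}&\sS_{11}\sS_{44}+\sS_{22}\sS_{33}-2\sS_{12}\sS_{34}-2\sA_{12}\sA_{34},\\
\langle\Phi,\Phi^{\mathsf T}\rangle={}&\sS_{14}^2+\sA_{14}^2+\sS_{23}^2+\sA_{23}^2-2\sS_{13}\sS_{24}-2\sA_{13}\sA_{24},\\
\operatorname{Re}\langle\Phi_X,\Phi_Y\rangle={}&2(\sS_{13}\sS_{24}-\sA_{13}\sA_{24}-\sS_{14}\sS_{23}+\sA_{14}\sA_{23}).
\end{align*}
Since $2\|\sigma\|_{\sH}^2=\|\Phi\|_{\sH}^2+\langle\Phi,\Phi^{\mathsf T}\rangle$, these identities imply
\[
F[\Omega_{\sH}]=2\|\sigma\|_{\sH}^2+\|\Phi\|_{\sH}^2-\operatorname{Re}\langle\Phi_X,\Phi_Y\rangle .
\]
Let $\Gamma$ and $\Gamma'$ be the Gram matrices of $(a,b)$ and $(b',-a')$. The $2\times2$ matrix $\Gamma\Gamma'^{\mathsf T}$ has nonnegative eigenvalues, so
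\[
\|\Phi\|_{\sH}^2=\tr(\Gamma\Gamma'^{\mathsf T})\geq2\sqrt{\det\Gamma\det\Gamma'}=\|\Phi_X\|_{\sH}\|\Phi_Y\|_{\sH}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Write $\partial f=f_x-jf_y$ and $\bar\partial f=f_x+jf_y$.

\begin{proposition}[Positivity]
\label{prop:positive}
For every smooth $\rho>0$ and all smooth real functions $a,b,a',b'$ on $\mathbb T$,
\begin{equation}
F[\Omega_\rho]\geq\iint_{\mathbb D^2}\rho(z)\rho(w)G(z,w)\,|\partial_z\partial_w\sigma(z,w)|^2 .
\label{eq:positive}
\end{equation}
\end{proposition}

\begin{proof}
Call a kernel \emph{completely positive} if it has the form $\int k_\tau(z)k_\tau(w)\,d\mu(\tau)$ with $k_\tau\geq0$ and $\mu$ a positive $\sigma$-finite measure. The Dirichlet heat kernel $p_t$ of $-\Delta+V$ is symmetric and nonnegative, and
\[
G_V(z,w)=\int_0^\infty\!\!\int_{\mathbb D}p_{t/2}(z,\xi)\,p_{t/2}(w,\xi)\,d\xi\,dt .
\]
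Thus $G_V$ is completely positive, and so is $G$ by the same argument. Two applications of the resolvent identity give
\[
G-G_V=G_VVG_V+G_VV\,G\,VG_V .
\]
The first term is completely positive because $V\geq0$. For the second, apply the positivity-preserving operator $G_VV$ to the functions $k_\tau$ representing $G$. Hence $G-G_V$ is completely positive as well.

All these kernels are integrable on $\mathbb D^2$. Therefore almost every $k_\tau$ is integrable, and Fubini's theorem applies below. For an integrable $k\geq0$, define
\[
\sH_k(f,h)=\int_{\mathbb D}k\rho\,\partial f\,\overline{\partial h}.
\]
On real functions, $\partial f\,\overline{\partial h}=\sS_z(f,h)+j\sA_z(f,h)$. Let $\sS_k=\frac12(\sH_k+\overline{\sH}_k)$, which is also positive semidefinite. Split $G=G_V+(G-G_V)$ in \eqref{eq:green}, and let $\mu_1,\mu_2$ represent the two summands. Then
\[
\Omega_\rho=\int\Omega_{\sH_k}\,d\mu_1+\int\Omega_{\sS_k}\,d\mu_2 .
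\]
The form $4\,\sS_k\otimes\sS_k$ is a sum of four positive semidefinite forms, two of which take the value $\|\sigma\|_{\sH_k}^2$ on the real tensor $\sigma$. Hence $2\|\sigma\|_{\sS_k}^2\geq\|\sigma\|_{\sH_k}^2$. By Lemma~\ref{lem:four}, both $F[\Omega_{\sH_k}]$ and $F[\Omega_{\sS_k}]$ are at least
\[
\|\sigma\|_{\sH_k}^2=\iint k(z)k(w)\rho(z)\rho(w)\,|\partial_z\partial_w\sigma|^2 .
\]
Since $F$ is linear in the form, integration against $\mu_1$ and $\mu_2$ proves \eqref{eq:positive}.
\end{proof}

\subsection{The Curvature Theorem}

\begin{theorem}[Nonpositive curvature of the Toeplitz model]
\label{thm:main}
Let $N\geq2$, let $\bR\in\mathcal T_N$, and let $\bH,\bK$ be Hermitian Toeplitz matrices. Then
\begin{equation}
\boxed{\kappa(\bH,\bK)\leq0,\qquad
\kappa(\bH,\bK)=0\iff\bH\bR^{-1}\bK=\bK\bR^{-1}\bH.}
\end{equation}
In particular, $(\mathcal T_N,g)$ is a Cartan--Hadamard manifold with sectional curvatures in $[-1,0]$.
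\end{theorem}

\begin{proof}
We use the notation of Section~2. The equality condition is equivalent to $[\bX,\bY]=0$, and the lower curvature bound is \eqref{eq:lower}.

\textit{Step 1: Smoothing the masses.}
Choose disjoint closed arcs $I_k$ with $\zeta_k$ in their interiors, and smooth real functions $\chi_k$ equal to $1$ on $I_k$ and $0$ on the other arcs. Identify $a\in\mathbb R^N$ with $\sum_ka_k\chi_k$, and likewise for tensors. For small $\varepsilon>0$, put
\[
\rho_\varepsilon=\varepsilon+\sum_km_k\phi_{k,\varepsilon},
\]
where $\phi_{k,\varepsilon}$ is a smooth probability density supported within distance $\varepsilon$ of $\zeta_k$. We claim that $\Omega_{\rho_\varepsilon}(\Psi)\to\Omega(\Psi)$ for every $\Psi\in\mathbb R^N\otimes\mathbb R^N$.

For the upper bound, take the minimizer $\alpha\in\mathbb R^N$ of \eqref{eq:omega}. The function $(M_\Psi-\delta\alpha)^2/|\zeta-\eta|^2$ is bounded on $\mathbb T^2$. Its numerator vanishes on $I_k\times I_k$ and equals $(\Psi_{kl}-\Psi_{kk}-\alpha_l+\alpha_k)^2$ on $I_k\times I_l$. By \eqref{eq:weights}, $\|M_\Psi-\delta\alpha\|_{\rho_\varepsilon}^2\to\Omega(\Psi)$.

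For the lower bound, let $\alpha$ be any smooth function and put $\alpha_k=\int\alpha\,\phi_{k,\varepsilon}$. Keep only the terms $m_km_l\phi_{k,\varepsilon}(\zeta)\phi_{l,\varepsilon}(\eta)$ with $k\neq l$. Jensen's inequality gives
\[
\|M_\Psi-\delta\alpha\|_{\rho_\varepsilon}^2
\geq\sum_{k\neq l}\frac{m_km_l(\Psi_{kl}-\Psi_{kk}-\alpha_l+\alpha_k)^2}{2\pi(|\zeta_k-\zeta_l|+2\varepsilon)^2}
\geq(1-O(\varepsilon))\,\Omega(\Psi),
\]
uniformly in $\alpha$. This proves the claim. By polarization and \eqref{eq:reduction}, $F[\Omega_{\rho_\varepsilon}]\to-\kappa$.

\textit{Step 2: The sign of the curvature.}
Let $P_k(z)=(1-|z|^2)/(2\pi|\zeta_k-z|^2)$ be the Poisson kernel. Inside the disc, $\rho_\varepsilon$ converges to $\rho_0=\sum_km_kP_k$, and the extension of $\chi_k$ converges to $u_k=m_kP_k/\rho_0$. The convergence is locally uniform with all derivatives. Proposition~\ref{prop:positive} and Fatou's lemma give
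\begin{equation}
-\kappa\geq\iint_{\mathbb D^2}\rho_0(z)\rho_0(w)G(z,w)\Big|\sum_{k,l}\sigma_{kl}\,\partial u_k(z)\,\partial u_l(w)\Big|^2\geq0 .
\label{eq:quantitative}
\end{equation}

\textit{Step 3: Zero curvature implies commutation.}
We first show that $\sum_kc_k\partial u_k=0$, with $c\in\mathbb C^N$, only for constant $c$. If it holds, then $u=\sum_kc_ku_k$ is antiholomorphic and hence harmonic. Since $\rho_0$ and $\rho_0u$ are harmonic too,
\[
0=2\nabla\rho_0\cdot\nabla u=\partial\rho_0\,\bar\partial u .
\]
The holomorphic function $\partial\rho_0$ is not identically zero, so $u$ is constant. The radial limit of $u$ at $\zeta_k$ is $c_k$, and therefore $c$ is constant.

If $\kappa=0$, the sum in \eqref{eq:quantitative} vanishes identically. By the preceding paragraph, $\sigma\in\mathbf 1\otimes\mathbb C^N+\mathbb C^N\otimes\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Equation \eqref{eq:commutator} then gives $[\bX,\bY]=0$.

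\textit{Step 4: Commutation implies zero curvature.}
The form $\Omega$ vanishes on $\mathbf 1\otimes f$ and $f\otimes\mathbf 1$. It therefore descends to $\mathcal E\otimes\mathcal E$, where $\mathcal E=\mathbb R^N/\mathbb R\mathbf 1$. If $[\bX,\bY]=0$, then $\sigma$ vanishes in $\mathcal E\otimes\mathcal E$ by \eqref{eq:commutator}. Viewing elements of $\mathcal E$ as linear polynomials on its dual, this says that $ab'=ba'$. By unique factorization, one of the following holds:
\begin{itemize}
\item[(a)] $(a,b)$ and $(a',b')$ are linearly dependent in $\mathcal E^2$;
\item[(b)] $\lambda a+\mu b=\lambda a'+\mu b'=0$ in $\mathcal E$ for some real $(\lambda,\mu)\neq(0,0)$.
\end{itemize}
In case (a) we may assume $(a',b')=t(a,b)$. Then $\Phi=t\Phi_X$ and $\Phi_Y=t^2\Phi_X$. In case (b), all three tensors vanish in $\mathcal E\otimes\mathcal E$. In both cases $F[\Omega]=0$.
\end{proof}

\subsection{Geodesics, Barycenters and Flats}

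A \emph{barycenter} of $\bR_1,\dots,\bR_p\in\mathcal T_N$, with weights $w_i\geq0$ summing to one, is a minimizer of $\sum_iw_id_N^2(\,\cdot\,,\bR_i)$ over $\mathcal T_N$.

\begin{corollary}[Uniqueness and stability]
\label{cor:global}
Any two points of $\mathcal T_N$ are joined by exactly one geodesic, and every exponential map is a diffeomorphism. Barycenters exist and are unique. The barycenters of two families with the same weights satisfy
\begin{equation}
d_N(\overline{\bR},\overline{\bR}{}')\leq\sum_iw_i\,d_N(\bR_i,\bR_i').
\end{equation}
The real Gaussian model, consisting of the real symmetric matrices in $\mathcal T_N$, is also a Cartan--Hadamard manifold and has the same properties.
\end{corollary}

\begin{proof}
These properties hold on every Cartan--Hadamard manifold; for barycenters see \cite{karcher} and \cite[Proposition~4.3 and Theorem~6.3]{sturm}. The real model has Fisher metric $g/2$. It is the fixed-point set of entrywise complex conjugation, which is an isometry of $\mathcal T_N$. It is therefore closed and totally geodesic, and it is a convex cone.
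\end{proof}

For $N$ distinct frequencies, consider the \emph{line-spectrum cone}
\[
\mathcal L(\omega_1,\dots,\omega_N)=\Big\{\sum_{k=1}^Np_k\mathbf v(\omega_k)\mathbf v(\omega_k)^{\mathrm H}:p_k>0\Big\}.
\]
It is congruent to the cone of positive diagonal matrices. Hence it is totally geodesic in $\mathcal P_N$ and in $\mathcal T_N$, and it is Euclidean in the coordinates $\log p_k$. Call a complete, connected, totally geodesic submanifold of zero curvature a \emph{flat}.

\begin{corollary}[Classification of flats]
Every flat of dimension at least three in $\mathcal T_N$ lies in a line-spectrum cone.
\end{corollary}

\begin{proof}
Whiten at a point $\bR$ of the flat as in Lemma~\ref{lem:normal}. By Theorem~\ref{thm:main}, its tangent vectors commute. The map $\bD_a+\bL_b\mapsto(a,b)$ from $\mathcal W$ onto $\mathcal E^2$ has kernel $\mathbb R\bI$, so the image of the tangent space has dimension at least two. Any two independent elements of this image satisfy alternative (b) above, and a nonzero element determines $(\lambda,\mu)$ up to scale. The tangent space therefore lies in one space
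\[
\mathcal A=\{\bD_a+\bL_b:\lambda a+\mu b=0\text{ in }\mathcal E\}.
\]
This is an $N$-dimensional space of symmetric matrices, which commute by \eqref{eq:commutator}. It thus consists of all matrices that are diagonal in some orthonormal basis, and it is spanned by $N$ rank-one projections summing to $\bI$. A positive semidefinite Toeplitz matrix of rank one is a multiple of some $\mathbf v(\omega)\mathbf v(\omega)^{\mathrm H}$. Undoing the whitening shows that $\mathcal A$ is the tangent space of a line-spectrum cone through $\bR$. Applying the exponential map proves the claim.
\end{proof}

\section{Asymptotic Consistency with Log-Spectral Geometry}

Following \cite{yly}, write $[\bT_N(a)]_{nm}=\frac1{2\pi}\int_{-\pi}^\pi a(\omega)e^{j(m-n)\omega}d\omega$ and
\[
d_{\mathrm{FR}}^2(S_1,S_2)=\frac1{2\pi}\int_{-\pi}^\pi|\log S_2-\log S_1|^2\,d\omega .
\]
Barycenters for $d_{\mathrm{FR}}$ are pointwise geometric means. The asymptotic relation of these means to the ambient AIRM barycenter, which is generally not Toeplitz, is studied in \cite{flst}. For the intrinsic barycenter, Theorem~\ref{thm:main} gives an error that tends to zero without normalization, although the data are at distances of order $\sqrt N$ from each other.

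\begin{theorem}[Convergence of geodesics and barycenters]
\label{thm:limit}
Let $S_1,\dots,S_p$ be strictly positive $2\pi$-periodic functions of class $C^3$. Let $\overline{\bR}_N$ be the barycenter of the matrices $\bT_N(S_i)$ with weights $w_i$, and put $S=\prod_iS_i^{w_i}$. Then
\begin{equation}
\boxed{d_N\big(\overline{\bR}_N,\bT_N(S)\big)\leq CN^{-1/2},}
\end{equation}
where $C$ depends only on $S_1,\dots,S_p$. The same bound holds for the total variation distance between the two $N$-dimensional Gaussian laws. In particular, the geodesic from $\bT_N(S_1)$ to $\bT_N(S_2)$ is at time $t\in[0,1]$ within $CN^{-1/2}$ of $\bT_N(S_1^{1-t}S_2^t)$. Moreover,
\begin{equation}
d_N^2\big(\bT_N(S_1),\bT_N(S_2)\big)=N\,d_{\mathrm{FR}}^2(S_1,S_2)+O(1).
\label{eq:distance}
\end{equation}
\end{theorem}

\begin{proof}
Write $\bT=\bT_N$, and let $\|\cdot\|_1$ be the trace norm. Primes now denote derivatives in $\omega$. Put $\mathbf Q(a,b)=\bT(ab)-\bT(a)\bT(b)$. If $\Pi$ is the projection onto $N$ consecutive Fourier modes, then $\mathbf Q(a,b)=\Pi a(1-\Pi)b\Pi$ and $\|(1-\Pi)b\Pi\|_{\mathrm F}^2\leq\sum_k|k||\hat b_k|^2$. Hence
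\begin{equation}
\|\mathbf Q(a,b)\|_1\leq\|a'\|_\infty\|b'\|_\infty .
\label{eq:semi}
\end{equation}

\textit{Step 1: Log-spectral segments have small acceleration.}
Fix $i$, and put $f=\log(S_i/S)$, $s=Se^{tf}$ and $\gamma_i(t)=\bR=\bT(s)$ for $0\leq t\leq1$. Since $\bT(sf)=\bR\,\bT(f)+\mathbf Q(s,f)$, the acceleration of $\gamma_i$ in $\mathcal P_N$ is
\[
\mathbf B=\bT(sf^2)-\bT(sf)\bR^{-1}\bT(sf)=\mathbf Q(sf,f)-\bT(sf)\bR^{-1}\mathbf Q(s,f).
\]
Let $\tau_k$ be the sum of the $k$th diagonal of $\mathbf M=\bR^{-1}\mathbf B\bR^{-1}$. The acceleration in $\mathcal T_N$ is the tangential part of $\mathbf B$. For Toeplitz $\bH$ with diagonals $h_k$, we have $g_{\bR}(\mathbf B,\bH)=\tr(\mathbf M\bH)$ and $g_{\bR}(\bH,\bH)\geq\|s\|_\infty^{-2}\sum_k(N-|k|)|h_k|^2$. Thus
\begin{equation}
|\nabla_t\dot\gamma_i|^2\leq\|s\|_\infty^2\sum_{|k|<N}\frac{|\tau_k|^2}{N-|k|}.
\label{eq:accel}
\end{equation}

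The map $[\mathcal D\mathbf A]_{nm}=j(n-m)A_{nm}$ is a derivation with $\mathcal D\bT(a)=\bT(a')$. Therefore
\[
\mathcal D\mathbf Q(a,b)=\mathbf Q(a',b)+\mathbf Q(a,b'),\qquad
\mathcal D\bR^{-1}=-\bR^{-1}\bT(s')\bR^{-1}.
\]
Each term of $\mathbf M$ and $\mathcal D^2\mathbf M$ contains one factor $\mathbf Q$ with $C^1$ arguments, and its other factors have bounded operator norm. By \eqref{eq:semi},
\[
(1+k^2)|\tau_k|\leq\|\mathbf M\|_1+\|\mathcal D^2\mathbf M\|_1\leq C,
\]
uniformly in $N$, $t$ and the weights. Since $(1+|k|)(N-|k|)\geq N$, inequality \eqref{eq:accel} gives $|\nabla_t\dot\gamma_i|\leq\varepsilon$, with $\varepsilon=CN^{-1/2}$ for a new constant $C$.

\textit{Step 2: Comparison with the geodesic.}
On a Cartan--Hadamard manifold, the function $\frac12d_N^2(\,\cdot\,,\gamma_i(1))$ is smooth and its Hessian $\mathcal H$ satisfies $\mathcal H\succeq\mathrm{Id}$ \cite{karcher}. Its negative gradient at $\gamma_i(t)$ is $Y_i(t)=\exp_{\gamma_i(t)}^{-1}\gamma_i(1)$, and $\mathcal HY_i=Y_i$. For $Z=Y_i-(1-t)\dot\gamma_i$ and $t<1$, it follows that
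\[
\nabla_tZ=-(\mathcal H-\mathrm{Id})\dot\gamma_i-(1-t)\nabla_t\dot\gamma_i
=\frac{(\mathcal H-\mathrm{Id})Z}{1-t}-(1-t)\nabla_t\dot\gamma_i .
\]
Hence $\frac12\frac{d}{dt}|Z|^2\geq-(1-t)\varepsilon|Z|$. Since $Z(1)=0$, we obtain
\begin{equation}
|Y_i(0)-\dot\gamma_i(0)|\leq\varepsilon/2 .
\label{eq:log}
\end{equation}

\textit{Step 3: Location of the barycenter.}
We have $\sum_iw_i\log(S_i/S)=0$, so $\sum_iw_i\dot\gamma_i(0)=0$. By \eqref{eq:log}, the gradient of $\frac12\sum_iw_id_N^2(\,\cdot\,,\bT(S_i))$ at $\bT(S)$ has norm at most $\varepsilon/2$. The Hessian of this function is at least the identity, so its minimizer lies within $\varepsilon/2$ of $\bT(S)$.

Along any path of laws, the total variation speed is half the expected absolute score, which is at most half the Fisher speed. This gives the total variation bound. The point at time $t$ on a geodesic is the barycenter of its endpoints with weights $(1-t,t)$.

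Finally, take $S=S_1$ and $f=\log(S_2/S_1)$. By \eqref{eq:semi},
\[
|\dot\gamma_2(0)|^2=\tr\big[\big(\bT(f)+\bT(S)^{-1}\mathbf Q(S,f)\big)^2\big]=\tr\bT(f^2)+O(1).
\]
The distance equals $|Y_2(0)|$, so \eqref{eq:log} proves \eqref{eq:distance}.
\end{proof}

\section{Extension to Elliptical Observations}

Consider the proper complex elliptical densities $(\det\bR)^{-1}h_N(\mathbf y^{\mathrm H}\bR^{-1}\mathbf y)$, with $\bR\in\mathcal T_N$ and a fixed generator $h_N$. We call the generator \emph{regular} if it satisfies the assumptions of \cite[Section~4.3]{yly} and $0<J_N<\infty$. Those assumptions require the density of $\log(\mathbf y^{\mathrm H}\bR^{-1}\mathbf y)$ to be differentiable, to vanish at the ends of its support and to permit integration by parts. The number $J_N$ is the location Fisher information of this density.

Write $\bR=\beta\mathbf C$ with $\det\mathbf C=1$. By \cite[Sections~4.2--4.3]{yly}, the scale and shape scores are orthogonal, and the shape coefficient is $c_N$ below. The score for $\log\beta$ is the location score of the log-radius. The Fisher metric is therefore
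\begin{equation}
J_N\,(\dot\beta/\beta)^2+c_N\tr\big[(\mathbf C^{-1}\dot{\mathbf C})^2\big],\qquad
c_N=\frac{N^2+J_N}{N(N+1)} .
\label{eq:elliptical}
\end{equation}
The Gaussian case is $J_N=N$ and $c_N=1$.

\begin{corollary}[Elliptical Toeplitz models]
For every $N\geq2$ and every fixed regular generator, the elliptical Toeplitz model is a Cartan--Hadamard manifold with sectional curvatures in $[-1/c_N,0]$. Its geodesics and barycenters coincide with those of the Gaussian model.
\end{corollary}

\begin{proof}
The map $\bR\mapsto(\log\beta,\mathbf C)$ identifies $(\mathcal T_N,g)$ with the Riemannian product of a line and the manifold of determinant-one Toeplitz covariances. By Theorem~\ref{thm:main}, the second factor is a Cartan--Hadamard manifold with curvatures in $[-1,0]$. The metric \eqref{eq:elliptical} multiplies each factor by a positive constant. This divides the curvature of the second factor by $c_N$. It changes neither geodesics nor barycenters, which are computed separately in the two factors.
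\end{proof}

The growth condition $J_N=o(N^2)$, which \cite{yly} needs to recover the Gaussian shape coefficient, plays no role in this conclusion.

\section{Explicit Examples and Scope}

The following examples are exact evaluations of \eqref{eq:gauss} at white noise, $\bR=\bI$. We write $\bE_{kl}$ for the matrix units.

\subsection{Near Cancellation in the Gauss Equation}

Let $\mathbf Z$ be the $N\times N$ shift matrix, and take $\bX=\mathbf Z+\mathbf Z^{\mathsf T}$ and $\bY=j(\mathbf Z-\mathbf Z^{\mathsf T})$. Then $\bX\circ\bY$ is Toeplitz and $\|[\bX,\bY]\|_{\mathrm F}^2=8$. Both $\bX^2$ and $\bY^2$ equal $-\bE_{11}-\bE_{NN}$ modulo Toeplitz matrices. Hence
\[
\kappa=-2+\Big(2-\frac4N\Big)=-\frac4N .
\]
The bending of the Toeplitz cone cancels all but a fraction $2/N$ of the ambient curvature. Theorem~\ref{thm:main} therefore holds with no margin that is uniform in $N$.

\subsection{A Window with Gaps}

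Observe a scalar stationary process at the times $0,1,4,9,11$. The ten positive lags are distinct, so the tangent space consists of all $5\times5$ Hermitian matrices with constant diagonal. Take
\[
\bX=\bE_{12}+\bE_{21}+\bE_{34}+\bE_{43},\qquad
\bY=\bE_{13}+\bE_{31}+\bE_{24}+\bE_{42}.
\]
These matrices commute, their product has zero diagonal, and $\bX^2=\bY^2=\diag(1,1,1,1,0)$. Thus $\kappa=4/5>0$. The theorem does not extend to arbitrary observation sets.

\subsection{A Multichannel Process}

Observe a four-channel stationary process at two consecutive times. The tangent space consists of the Hermitian $2\times2$ block matrices with equal diagonal blocks of size four. Let $\bX_0$ and $\bY_0$ be the symmetric matrices with zero diagonal blocks and upper-right blocks $\bE_{13}+\bE_{41}$ and $\bE_{23}+\bE_{42}$, respectively. Then
\[
\bX_0\bY_0=\bI_2\otimes\bE_{12},\qquad
(\bX_0^2)^\perp=(\bY_0^2)^\perp=\tfrac12\diag(\bE_{44}-\bE_{33},\,\bE_{33}-\bE_{44}).
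\]
Put
\[
\bX=\bX_0+\varepsilon^{-1}\bI_2\otimes\bE_{11},\qquad
\bY=\bY_0-\varepsilon\,\bI_2\otimes(\bE_{12}+\bE_{21}).
\]
The added terms leave the normal components in \eqref{eq:gauss} unchanged, while
\[
[\bX,\bY]=-\varepsilon\,[\bX_0,\bI_2\otimes(\bE_{12}+\bE_{21})].
\]
Hence $\kappa=1-O(\varepsilon^2)$, which is positive for small $\varepsilon$. The theorem does not extend to general block Toeplitz models.

\section{Conclusion}

For a scalar zero-mean stationary Gaussian process observed on a contiguous window, the exact Fisher metric is nonpositively curved for every window length. Unique geodesics and stable barycenters that preserve stationarity are therefore available without replacing the statistical metric. In the complex case, they are shared by all regular elliptical laws. For positive $C^3$ spectra, they approach their log-spectral counterparts at rate $N^{-1/2}$ in total variation. The examples show that the conclusion can fail for windows with gaps and for four channels. The cases of two and three channels are not decided here.

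\end{document}
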